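\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
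\newcommand{\wh}{\widehat}

\title{Distribution-Independent Learning of Convex ReLU Networks\\ with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression with Massart noise when the target is a maximum of $k$ linear functions in
dimension $d$. This class contains the ReLU and, for a suitable constant $k$, every constant-size
ReLU network that computes a convex function. The inputs come from an arbitrary distribution on
$b$-bit vectors. Each label is replaced by an arbitrary value with an unknown, input-dependent
probability of at most $\eta$.

For every fixed $k$ and $\delta>0$, and every $\eta<1$, we give a $\poly(d,b,1/\eps)$ time algorithm
whose hypothesis predicts the label exactly, except with probability $(1+\delta)\eta+\eps$.
For a single ReLU and fixed $\eta<1/2$, we give a proper learner with error $\eta+\eps$ and running
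time $\poly(d,b,1/\eps)$. Earlier algorithms in this model needed assumptions on the input
distribution even for one ReLU. Our algorithms use only statistical queries, and we prove that no
efficient algorithm of this kind improves on error $\eta\le 1/2$ by a constant, even when the target
is a ReLU that disagrees with only an $o(1)$ fraction of the labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{max-affine function with $k$ pieces} is a function $f:\R^d\to\R$ of the form
$f(x)=\max_{j\in[k]}\ip{w_j}{x}$. (Intercepts are obtained by appending a constant coordinate to $x$.)
The simplest nonlinear example is the rectified linear unit $\relu(\ip{w}{x})=\max\{0,\ip{w}{x}\}$.
More generally, a ReLU network with $s$ hidden units that computes a convex function is max-affine
with at most $2^s$ pieces. This covers all one-hidden-layer networks with nonnegative output weights.

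We study how to learn such functions when some labels are wrong. The noise model is the real-valued
form of Massart noise~\cite{MN06}, as studied by Diakonikolas, Park and Tzamos~\cite{DPT21}.

\begin{definition}[Regression with Massart Noise]\label{def:massart}
Let $\Y$ be the set of integers of absolute value at most $2^b$, and let $0\le\eta<1$.
A distribution $\D$ on $\Y^d\times\Y$ is \emph{$\eta$-Massart for} $f:\R^d\to\R$ if
\[
\pr_{(x,y)\sim\D}[\,y\neq f(x)\mid x\,]\le\eta\qquad\text{for every $x$ in the support.}
\]
The learner knows $\eta$ and receives independent samples from $\D$. It should return a hypothesis $h$
for which $\err(h)=\pr_{(x,y)\sim\D}[h(x)\neq y]$ is small.
\end{definition}

The definition places no restriction on the distribution of $x$, on the real weights of $f$, or on the
values of the wrong labels within $\Y$. Integrality only fixes the input format, and running times
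must be polynomial in $b$.

For halfspaces, the corresponding classification problem is well understood. Error $\eta+\eps$ can be
reached in polynomial time under every distribution~\cite{DGT19}, and there is strong evidence that
smaller error cannot~\cite{DK22,NT22,DKMR22}. Much less is known for regression.
Linear functions are learnable under every distribution when $\eta<1/2$~\cite{DPT21}.
The same work recovers a ReLU, but it assumes that the inputs are anti-concentrated and that
halfspaces through the origin have noticeable mass. This leaves the following question:
\begin{center}
\emph{Without assumptions on the input distribution, how well can a ReLU be learned\\
from Massart-corrupted labels in polynomial time? What about a few ReLUs?}
\end{center}
We show that error arbitrarily close to $\eta$ is attainable for every convex network of constant
size, and that this is optimal for statistical query algorithms.

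\subsection{Our Results}\label{ssec:results}

\begin{theorem}[Main Result]\label{thm:main}
Let $0\le\eta<1$ and $\eps,\delta\in(0,1]$. There is an algorithm that, given samples from an
$\eta$-Massart distribution for a max-affine function with $k$ pieces, runs in time
\[
(2kd)^{O\left((k^2/\delta)\log(2k/\delta)\right)}\cdot\poly(b,1/\eps)
\]
and with probability at least $9/10$ returns a hypothesis $h$ with $\err(h)\le(1+\delta)\eta+\eps$.
The hypothesis can be evaluated within the same time bound.
\end{theorem}

The error does not grow with $k$. For fixed $k$ and $\eps$, the theorem gives error $\eta+\eps$ in
time $\poly(d,b)$. We prove three further results.
\begin{itemize}
\item For a single ReLU and $\eta<1/2$, a proper learner reaches error $\eta+\eps$ in time
$\poly(d,b,1/\eps,1/(1-2\eta))$ (Theorem~\ref{thm:relu}).
\item If the target has $k$ linear pieces but is not convex, we can output a list of at most $k$
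values that misses the label with probability at most $(1+\delta)\eta+\eps$
(Theorem~\ref{thm:list}). This applies to all constant-size ReLU networks, and to mixtures of linear
regressions whose mixing weights depend arbitrarily on $x$.
\item For fixed $\eta\le1/2$, no efficient statistical query (SQ) algorithm reaches error
$\eta-\Omega(1)$, even when the target is a ReLU of error $o(1)$ (Theorem~\ref{thm:lb}).
\end{itemize}

\noindent{\bf Discussion.}
Every hypothesis satisfies $\pr[h(x)\neq f(x)]\le\err(h)/(1-\eta)$, so our guarantees also bound the
distance to the target. The learner of Theorem~\ref{thm:main} is improper, and the degree of its
running time grows with $1/\delta$. We obtain error $\eta+\eps$ with polynomial dependence on
$1/\eps$ only for the single ReLU.

The restrictions to few pieces and to convex targets reflect obstacles that exist without noise.
A DNF formula with $k-1$ terms is max-affine with $k$ pieces on $\{0,1\}^d$, so for SQ algorithms the
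degree of the running time must grow with $k$~\cite{BFJ94}. A constant-size nonconvex network can
compute an intersection of two halfspaces on integer inputs, and the best known running time for
learning that class is $2^{\tilde O(\sqrt d)}$~\cite{APS26}.

\medskip
\noindent{\bf Broader Context.}
In multiclass linear classification, the label is the \emph{index} of the largest of $k$ linear
functions. Learning such classifiers to optimal error is SQ-hard already for $k=3$ and random
classification noise~\cite{DMRT25}. In our problem the label is the \emph{value} of the largest
function, so a correct label supplies a polynomial equation in the weights. Our method extracts
information from such equations when each is false with probability at most $\eta$, and it may be
useful for other models with this feature.

\subsection{Technical Overview}\label{ssec:techniques}

\paragraph{Quadratic Cuts.}
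Both algorithms maintain an ellipsoid that contains an unknown rational point. Choose coordinates in
which the ellipsoid is the unit ball, and call the point $u$. The ellipsoid method makes progress
from a linear inequality satisfied by $u$. We also make progress from a \emph{quadratic} inequality
$u^\top Mu\le0$, provided that $M$ is bounded and has noticeably positive trace. The matrix $M$ may be
indefinite. Once the volume is tiny, lattice reduction reveals a hyperplane containing the point, and
the dimension drops. Hence only polynomially many cuts are possible. It therefore suffices to associate
a hypothesis with each ellipsoid, and to show that an inaccurate hypothesis yields a cut.

\paragraph{A Single ReLU.}
Here the unknown point is the weight vector, and the hypothesis is the ReLU at the center of the
ellipsoid. Consider first the inputs on which the center's score is not clearly negative. A correct
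label tells us whether that score is too high or too low, which gives a linear or a quadratic cut.
On the remaining inputs the hypothesis is zero, and the bit $\Ind[y\neq0]$ is a halfspace with Massart
noise. If that bit is one too often, we obtain a linear cut.

\paragraph{General Case.}
With several pieces, a label does not say which piece to correct. It does give the equation
$g_y(Wx)=0$, where $W$ has rows $w_1,\dots,w_k$ and $g_y(z)=\prod_j(y-z_j)$. This equation is linear
in the monomials of $W$, so we let the unknown point be the vector of those monomials.

For a given $x$, all candidate equations lie in a subspace $F$ whose dimension does not depend on $d$.
Suppose that the label $y$ asserts that $u$ is orthogonal to a subspace $I_y\subseteq F$. A correct
label has $\Pi_{I_y}u=0$, and a wrong one has $\|\Pi_{I_y}u\|\le\|\Pi_Fu\|$. Thus
$\E[\Pi_{I_y}-\eta\Pi_F]$ gives a valid quadratic inequality. Its trace is positive if $I_y$ fills
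more than an $\eta$ fraction of $F$ on average.

One equation per label fills too small a fraction. We therefore use all multiples of $g_y$ up to a
high degree, which make up almost all polynomials of that degree. This count breaks down as the
ellipsoid loses dimensions, because several labels may then have their equations partly or wholly
known already. Our main structural result (Lemma~\ref{lem:structural}) deals with this. By greedily
passing to multiples of further factors $g_{y'}$, it finds an $F$ such that $I_y$ fills almost all of
$F$ for every label \emph{but one}. The exceptional label is our prediction.

\paragraph{Lower Bound.}
Hard instances for halfspaces do not directly apply, since a ReLU reveals its score whenever the score
is positive. We construct an instance in which every positive score equals $1$.

\subsection{Prior and Related Work}\label{ssec:related}

The closest work is~\cite{DPT21}, which combines radial isotropic position with $\ell_1$-regression
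and cutting planes. Our comparison of the label with the current prediction, in the warm-up, is of the
same kind as their separation oracle. Max-affine functions and positive ReLU networks have been
studied extensively under Gaussian inputs~\cite{GPGR22,DKKZ20,Zhe26}, as has robust regression of one
ReLU (see, e.g.,~\cite{DKM26}). Distribution-free algorithms based on polynomial
approximation~\cite{GKKT17} tolerate arbitrary label noise, but they need bounded norms and guarantee
accuracy only relative to those bounds.

For halfspaces with Massart noise, the algorithm of~\cite{DGT19} was made proper in~\cite{CKMY20}, and
its sample size was made independent of $b$ in~\cite{DKT21}. The second inequality in our
Lemma~\ref{lem:relu} rests on the pointwise LeakyReLU bound of~\cite{DGT19}, weighted by the inverse
margin as in~\cite{DKTZ24,CKST24}.

Multiplying the equations of several unknown components is a classical device~\cite{ALRS98,VMS05}.
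Alternating ellipsoid steps with lattice reduction is due to Gr\"otschel, Lov\'asz and
Schrijver~\cite{GLS88}. Our quadratic cuts are related to multi-rank rescaling~\cite{DVZ20} and to the
use of radial isotropy in robust subspace recovery~\cite{HM13}. The lower bound borrows
from~\cite{DK22,NT22} the idea of confining the noise to the tails of a hidden linear form, so that a
low-degree polynomial describes the clean labels.

\subsection{Preliminaries}\label{ssec:prelims}

We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices,
and $\Pi_F$ is the orthogonal projector onto a subspace $F$. The parameters $\eta,\eps,\delta$ are
taken to be rationals of small bit size.

To \emph{estimate} an expectation to accuracy $\xi$ means to compute an approximation that is within
$\xi$ in Euclidean norm (Frobenius norm for matrices). We round the entries to a dyadic grid and keep
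symmetric matrices symmetric. All our random vectors and matrices have entries in $[-1,1]$. By
Hoeffding's inequality and a union bound, $K$ successive estimates in dimension $D$ are all accurate
with probability $9/10$ if each uses $\poly(D,1/\xi)\log(2K)$ fresh samples. We condition on this event
throughout.

A \emph{statistical query}~\cite{Kea98} of tolerance $\tau$ returns $\E[\phi(x,y)]\pm\tau$ for a chosen
function $\phi$ with values in $[-1,1]$. Our algorithms access $\D$ only through estimates, so they are
SQ algorithms.

\section{Algorithms for Regression with Massart Noise}\label{sec:alg}

We begin with two tools shared by both algorithms. The first lets us assume that the weights have
small bit size. Let $W^*\in\R^{k\times d}$ have rows $w_1,\dots,w_k$.

\begin{claim}\label{claim:bits}
Without changing $f$ on the support, we may assume that the entries of $W^*$ have a common denominator
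at most $Q_0$ and absolute values at most $Q_0$, where $Q_0=(kd)!\,2^{bkd}$. The same holds, with $k=1$,
for the weight vector of a ReLU.
\end{claim}
\begin{proof}
Since $\eta<1$, we have $f(x)\in\Y$ for every $x$ in the support. Fix a maximizing index $j(x)$ for
each such $x$. The constraints $\ip{w_j}{x}\le f(x)$ and $\ip{w_{j(x)}}{x}=f(x)$ define a nonempty
polyhedron with integer data bounded by $2^b$. A minimal face of it is the solution set of a subsystem
of equations~\cite{Sch86}, and Cramer's rule gives a solution of the required form. For a ReLU, use
the constraints $\ip{w}{x}=f(x)$ when $f(x)>0$ and $\ip{w}{x}\le0$ otherwise.
\end{proof}

\paragraph{Frames and cuts.}
A \emph{frame} for a point $p\in\Q^D$ is a pair $(c,L)$ such that $p=c+Lu$ for some $u$ with
$\|u\|\le1$. Here $c\in\Q^D$, and $L\in\Q^{D\times m}$ has $m\ge0$ linearly independent columns.
The vector $u$ is unique, and is unknown to the algorithm.

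\begin{definition}\label{def:cut}
A \emph{cut of strength} $\gamma\in(0,1]$ for a frame is one of the following:
\begin{itemize}
\item (linear) a vector $g\in\Q^m$ with $\gamma\le\|g\|^2\le1$ and $\ip{g}{u}\le\gamma/(18D)$;
\item (quadratic) a symmetric $M\in\Q^{m\times m}$ with $\|M\|\le2$, $\tr M\ge\gamma$ and
$u^\top Mu\le\gamma/(18D)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cutting}
Let $p\in\Q^D$ be an unknown point with $\|p\|\le Q$ whose entries have a common denominator at most
$Q$. Suppose that an oracle, given any frame for $p$, either stops or returns a cut together with its
strength $\gamma\ge\gamma_0$, using at most $B$ bits. There is a deterministic procedure that queries the
oracle only on frames for $p$ and makes it stop within $O(D^3(D+\log Q)/\gamma_0^2)$ queries. Its running
time is $\poly(D,\log Q,B,1/\gamma_0)$. If all cuts are quadratic, every queried frame has $c=0$.
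\end{lemma}

The proof is in Appendix~\ref{app:cutting}. It remains to design the oracles. We do this for one ReLU
in Section~\ref{ssec:relu} and for max-affine functions in Section~\ref{ssec:general}.

\subsection{Warm-up: Learning a Single ReLU}\label{ssec:relu}

\begin{theorem}\label{thm:relu}
Let $\eta<1/2$ and $\eps\in(0,1]$, and let $\D$ be $\eta$-Massart for $f(x)=\relu(\ip{w^*}{x})$.
There is an algorithm that runs in time $\poly(d,b,1/\eps,1/(1-2\eta))$ and with probability at least
$9/10$ returns $c\in\Q^d$ such that $h(x)=\relu(\ip{c}{x})$ has $\err(h)\le\eta+\eps$.
\end{theorem}

Put $\beta=1-2\eta$, and set
\[
\gamma_2=\frac{\eps}{8d},\qquad
\gamma_1=\Big(\frac{\beta\gamma_2}{126d}\Big)^2,\qquad
\rho=\frac{\gamma_1}{36d},\qquad
\gamma_3=\Big(\frac{\rho\eps}{16}\Big)^2,\qquad
\xi=\frac{\rho\eps}{32}.
\]
Fix a frame $(c,L)$ for $w^*=c+Lu$, and let $h(x)=\relu(\ip{c}{x})$ and $r=\|L^\top x\|_1$.
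Call $x$ \emph{resolved} if $r=0$; in that case $h(x)=f(x)$. For any other $x$, define
\[
a=L^\top x/r,\qquad v=\ip{c}{x}/r,\qquad\Delta=\ip{a}{u}.
\]
Then $1/d\le\|a\|^2\le1$, $|\Delta|\le1$ and $\ip{w^*}{x}=r(v+\Delta)$. Call such an $x$ \emph{active}
if $v\ge-\rho$, and \emph{inactive} otherwise. Let $\sigma=1$ if $y\le h(x)$ and $\sigma=-1$ otherwise,
and let $\nu=\Ind[y\neq0]-\eta$. The oracle uses the following expectations:
\begin{align*}
\pi&=\pr[\text{active}], &
g_1&=\tfrac12\E[\sigma a\,\Ind_{\text{active}}], &
M&=\E[aa^\top\Ind_{\text{active}}],\\
e&=\E[\nu\,\Ind_{\text{inactive}}], &
g_2&=-\tfrac12\E\big[\nu\,(\rho/|v|)\,a\,\Ind_{\text{inactive}}\big].
\end{align*}
Note that $\|g_1\|,\|g_2\|\le1/2$, that $0\preceq M\preceq I$, and that $\tr M\ge\pi/d$.

\begin{algorithm}[H]
\caption{Oracle for a single ReLU, on the frame $(c,L)$}\label{alg:relu}
\begin{algorithmic}[1]
\State Compute estimates $\wh\pi,\wh g_1,\wh M,\wh e,\wh g_2$ to accuracy $\xi$.
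\State If $\|\wh g_1\|^2\ge\gamma_1$, return the linear cut $\wh g_1$ with strength $\gamma_1$.\label{st:one}
\State Otherwise, if $\wh\pi\ge\eps/4$, return the quadratic cut $\wh M$ with strength $\gamma_2$.\label{st:two}
\State Otherwise, if $\wh e\ge\eps/4$, return the linear cut $\wh g_2$ with strength $\gamma_3$.\label{st:three}
\State Otherwise, stop and output $h$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:relu}
We have $2\ip{g_1}{u}+\beta\,u^\top Mu\le2\rho$ and $\ip{g_2}{u}\le-\rho e/2$.
\end{lemma}
\begin{proof}
Fix an active $x$. We claim that $\E[\sigma\Delta\mid x]\le2\rho-\beta|\Delta|$. There are three cases.
\begin{itemize}
\item If $\Delta<0$, then $f(x)\le h(x)$. A correct label has $\sigma=1$, so $\E[\sigma\mid x]\ge\beta$.
\item If $\Delta>\rho$, then $v+\Delta>\max\{v,0\}$ and hence $f(x)>h(x)$. A correct label has
$\sigma=-1$, so $\E[\sigma\mid x]\le-\beta$.
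\item If $0\le\Delta\le\rho$, then $\sigma\Delta\le\rho\le2\rho-\beta|\Delta|$.
\end{itemize}
Averaging over $x$ and using $\Delta^2\le|\Delta|$ gives the first inequality.

Now fix an inactive $x$. If $v+\Delta>0$, then $f(x)\ne0$ and $\E[\nu\mid x]\ge1-2\eta\ge0$. Otherwise
$f(x)=0$ and $\E[\nu\mid x]\le0$. In both cases $\E[\nu(v+\Delta)\mid x]\ge0$. Dividing by $|v|=-v$ gives
$\E[\nu\Delta/|v|\mid x]\ge\E[\nu\mid x]$. Averaging over $x$ gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
We first check that Algorithm~\ref{alg:relu} returns valid cuts, with $D=d$. The upper bounds on
$\|\wh g_1\|$, $\|\wh g_2\|$ and $\|\wh M\|$ hold because $\xi\le1/2$.

In Step~\ref{st:one}, Lemma~\ref{lem:relu} and $M\succeq0$ give
$\ip{\wh g_1}{u}\le\rho+\xi\le\gamma_1/(18d)$.

In Step~\ref{st:two}, we have $\tr\wh M\ge(\eps/4-\xi)/d-\sqrt d\,\xi\ge\gamma_2$. We also have
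$\|g_1\|\le\sqrt{\gamma_1}+\xi$ and $\rho,\xi\le\sqrt{\gamma_1}$. So Lemma~\ref{lem:relu} gives
\[
u^\top\wh Mu\le\frac{2(\rho+\sqrt{\gamma_1}+\xi)}{\beta}+\xi\le\frac{7\sqrt{\gamma_1}}{\beta}
=\frac{\gamma_2}{18d}.
\]

In Step~\ref{st:three}, we have $\ip{\wh g_2}{u}\le-\rho(\eps/4-\xi)/2+\xi\le-\rho\eps/16$.
Since $\|u\|\le1$, this also implies $\|\wh g_2\|^2\ge\gamma_3$.

By Claim~\ref{claim:bits}, Lemma~\ref{lem:cutting} applies with $p=w^*$ and $Q=dQ_0$. Hence the oracle
stops within the stated time. When it stops, $\pi$ and $e$ are both at most $\eps/4+\xi\le\eps/2$.
The hypothesis equals $f$ on resolved inputs and is zero on inactive ones. Therefore
\[
\err(h)\le\eta\,\pr[\text{resolved}]+\pi+\big(e+\eta\,\pr[\text{inactive}]\big)\le\eta+\eps.\qedhere
\]
\end{proof}

\subsection{The General Case}\label{ssec:general}

We prove Theorem~\ref{thm:main} together with the following variant, which does not need convexity.

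\begin{theorem}\label{thm:list}
Let $\D$ be a distribution on $\Y^d\times\Y$. Suppose that for some $w_1,\dots,w_k\in\R^d$,
\[
\pr\big[\,y\notin\{\ip{w_1}{x},\dots,\ip{w_k}{x}\}\mid x\,\big]\le\eta
\qquad\text{for every $x$ in the support.}
\]
Within the time bound of Theorem~\ref{thm:main}, and with probability at least $9/10$, one can learn a
map $x\mapsto H(x)\subseteq\Y$ with $|H(x)|\le k$ and $\pr[y\notin H(x)]\le(1+\delta)\eta+\eps$.
\end{theorem}

Claim~\ref{claim:bits} holds in this setting too. In its proof, use the system of all equations
$\ip{w_j}{x}=y$ that $W^*$ satisfies for pairs $(x,y)$ in the support. Every solution of this system
satisfies the assumption of Theorem~\ref{thm:list}.

\paragraph{Lifting.}
Let $T$ be the least positive integer with $T\ge(2k/\delta)\ln(k(T+1)+1)$, and put $t=k(T+1)$. Then
$t=O((k^2/\delta)\log(2k/\delta))$. Let $\mathrm{mon}(W)$ be the vector of all monomials of degree at
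most $t$ in the entries of $W$. Its dimension is $D\le(kd+1)^t$. Our unknown point is
$p=\mathrm{mon}(W^*)$, which satisfies the assumptions of Lemma~\ref{lem:cutting} with $Q=DQ_0^t$.
We will use only quadratic cuts, so every frame has the form $p=Lu$.

Let $\cP_s$ be the space of real polynomials of degree at most $s$ in $z=(z_1,\dots,z_k)$. For
$q\in\cP_t$, let $\phi_x(q)\in\R^D$ be the coefficient vector of the polynomial $W\mapsto q(Wx)$.
Given a frame $L$, define the linear map
\[
A_x:\cP_t\to\R^m,\qquad A_xq=L^\top\phi_x(q).
\]
The learner can compute $A_x$. With $z^*=W^*x$, we have
\begin{equation}\label{eq:eval}
\ip{A_xq}{u}=\ip{\phi_x(q)}{p}=q(z^*)\qquad\text{for all }q\in\cP_t.
\end{equation}
For a label $y$, let $g_y(z)=\prod_{j=1}^k(y-z_j)$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:structural}
From $x$ and $L$ alone, one can compute a nonzero subspace $F\subseteq\R^m$, a set $H\subseteq\Y$ with
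$|H|\le k$ and, for any given $y\in\Y\setminus H$, a subspace $I_y\subseteq F$, such that:
\begin{enumerate}
\item[(i)] $\dim I_y\ge\dim F/(1+\delta)$ for every $y\notin H$.
\item[(ii)] If $y\notin H$ equals some coordinate of $z^*$, then $u\perp I_y$.
\item[(iii)] If some element of $H$ is not a coordinate of $z^*$, then $u\perp F$.
\end{enumerate}
The computation is deterministic and takes time polynomial in $D$, $b$ and the bit size of $L$.
\end{lemma}
\begin{proof}
We maintain a product $q=g_{y_1}\cdots g_{y_\ell}$, starting from $\ell=0$ and $q=1$. For $\ell\le T$,
define
\[
F=A_x\big(q\cdot\cP_{t-k\ell}\big),\qquad
F_y=A_x\big(q\,g_y\cdot\cP_{t-k(\ell+1)}\big)\quad(y\in\Y).
\]
Since $g_y$ has degree $k$, we have $F_y\subseteq F$. As long as some $y\in\Y$ satisfies
\begin{equation}\label{eq:greedy}
0<\dim F_y<\dim F/(1+\delta),
\end{equation}
take the smallest such $y$ and multiply $q$ by $g_y$. This replaces $F$ by $F_y$.

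Initially $F\neq\{0\}$, because $\ip{A_x1}{u}=1$ by~\eqref{eq:eval}. Also
$\dim F\le\dim\cP_t\le(t+1)^k$. Each step keeps $F$ nonzero and divides its dimension by more than
$1+\delta$. So the number of steps never exceeds $k\ln(t+1)/\ln(1+\delta)\le(2k/\delta)\ln(t+1)\le T$.
In particular, all the spaces above are defined. From now on, $q$, $F$ and $F_y$ refer to the final
stage. By~\eqref{eq:eval},
\begin{equation}\label{eq:vanish}
q(z^*)=0\ \Longrightarrow\ u\perp F,\qquad\qquad g_y(z^*)=0\ \Longrightarrow\ u\perp F_y.
\end{equation}

If $A_xq=0$, then $q(z^*)=0$ and so $u\perp F$. In this case we take $H=\emptyset$ and $I_y=F$ for all
$y$, and (i)--(iii) hold.

If $A_xq\ne0$, we take $H=\{y\in\Y:F_y=\{0\}\}$, and $I_y=F_y$ for $y\notin H$. Property (i) holds
because no label satisfies~\eqref{eq:greedy}, and (ii) follows from~\eqref{eq:vanish}. For (iii), let
$y\in H$. Then $A_x(qg_y)\in F_y=\{0\}$, so $q(z^*)g_y(z^*)=0$. If $y$ is not a coordinate of $z^*$, then
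$g_y(z^*)\ne0$. Hence $q(z^*)=0$ and $u\perp F$.

To bound $|H|$, suppose that $H$ contains distinct labels $a_0,\dots,a_k$. As a polynomial in $y$,
$g_y(z)$ is monic of degree $k$. Comparing leading coefficients in the Lagrange interpolation formula
gives
\[
\sum_{i=0}^k\frac{g_{a_i}(z)}{\prod_{j\ne i}(a_i-a_j)}=1.
\]
Multiplying by $q$ and applying $A_x$ yields $A_xq=0$, a contradiction.

Finally, we must avoid enumerating $\Y$. At any stage, $F_y$ is the column span of a rational matrix
with at most $D$ columns, whose entries are polynomials in $y$ of degree at most $k$. Every minor has
degree at most $kD$, so the maximum rank $r$ over all real $y$ is attained at one of $y=0,\dots,kD$.
If $r>0$, choose an $r\times r$ minor that is nonzero at that point. Compute it as a polynomial in $y$ by
interpolation, and find its integer roots~\cite{LLL82}. The rank equals $r$ at all other labels, and we
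compute it directly at these at most $kD$ roots. This describes $y\mapsto\dim F_y$ on all of $\Y$ in
polynomial time.
\end{proof}

We now use convexity to pass from a list to a single prediction. Define
\[
h(x)=\max H\qquad(\text{and }h(x)=0\text{ if }H=\emptyset).
\]
It remains to define $I_y$ for $y\in H$.
\begin{itemize}
\item For Theorem~\ref{thm:main}, let $I_y=\{0\}$ if $y=\max H$, and let $I_y=F$ for the other
$y\in H$. Call $y$ \emph{correct} if $y=f(x)$, and \emph{missed} if $y\neq h(x)$.
\item For Theorem~\ref{thm:list}, let $I_y=\{0\}$ for all $y\in H$. Call $y$ \emph{correct} if it is a
coordinate of $z^*$, and \emph{missed} if $y\notin H$.
\end{itemize}
In either case, set
\[
M(x,y)=\frac{\Pi_{I_y}-\eta\,\Pi_F}{\dim F},\qquad M=\E_{(x,y)\sim\D}[M(x,y)].
\]
The matrix $M(x,y)$ is rational, symmetric and efficiently computable, and $\|M(x,y)\|\le1$.

\begin{lemma}\label{lem:valid}
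We have $u^\top Mu\le0$ and $\tr M\ge\pr[y\text{ is missed}]/(1+\delta)-\eta$.
\end{lemma}
\begin{proof}
Fix $x$. We first show that $u\perp I_y$ whenever $y$ is correct. If $y\notin H$, this is
Lemma~\ref{lem:structural}(ii). If $I_y=\{0\}$, it is trivial. The only other case occurs in
Theorem~\ref{thm:main}, when $y=\max_jz^*_j$ lies in $H$ and is smaller than $\max H$. Then $\max H$
exceeds every coordinate of $z^*$, so $u\perp F=I_y$ by Lemma~\ref{lem:structural}(iii).

For any label, $I_y\subseteq F$ implies $\|\Pi_{I_y}u\|^2\le\|\Pi_Fu\|^2$. The space $F$ does not depend
on $y$, and $y$ is incorrect with conditional probability at most $\eta$. Hence
\[
\E\big[\|\Pi_{I_y}u\|^2\mid x\big]\le\eta\,\|\Pi_Fu\|^2.
\]
Dividing by $\dim F$ and averaging over $x$ gives $u^\top Mu\le0$.

For the trace, note that $\tr M(x,y)=\dim I_y/\dim F-\eta$. A missed label either lies outside $H$ or has
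$I_y=F$. In both cases $\dim I_y/\dim F\ge1/(1+\delta)$.
\end{proof}

\begin{algorithm}[H]
\caption{Oracle for the general case, on the frame $(0,L)$}\label{alg:general}
\begin{algorithmic}[1]
\State Set $\gamma=\eps/4$ and $\xi=\gamma/(18D)$.
\State Compute an estimate $\wh M$ of $M$ to accuracy $\xi$, using Lemma~\ref{lem:structural} on each sample.
\State If $\tr\wh M\ge\gamma$, return the quadratic cut $\wh M$ with strength $\gamma$.
\State Otherwise, stop and output $L$, which specifies the maps $x\mapsto H$ and $x\mapsto h(x)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:list}]
Run the procedure of Lemma~\ref{lem:cutting} with Algorithm~\ref{alg:general} as its oracle. We have
$\|\wh M\|\le2$, and Lemma~\ref{lem:valid} gives $u^\top\wh Mu\le\xi=\gamma/(18D)$. So every returned
matrix is a cut. Since $\log Q\le\poly(D,b)$, the oracle stops after $\poly(D,b,1/\eps)$ queries. All
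frames have bit size $\poly(D,b,1/\eps)$, and by Lemma~\ref{lem:structural} the same bound applies to the
time for each query and for evaluating the hypothesis. As $D\le(kd+1)^t$, this is the stated running
time.

When the oracle stops, $\tr M<\gamma+\sqrt D\,\xi\le\eps/2$. By Lemma~\ref{lem:valid},
\[
\pr[y\text{ is missed}]\le(1+\delta)(\eta+\eps/2)\le(1+\delta)\eta+\eps.\qedhere
\]
\end{proof}

\section{A Lower Bound Against Statistical Query Algorithms}\label{sec:lb}

The target may have error far below $\eta$, so one could hope for a better guarantee than ours. We show
that SQ algorithms cannot achieve one, even for a single ReLU. Logarithms in this section are to base two.

\begin{theorem}\label{thm:lb}
Fix $\eta\in(0,1/2]$, and write $\Lambda=2^{(\log d)^{1.4}}$. The following holds for infinitely many
$d$, with $b=\poly(\log d)$. For every SQ algorithm that makes at most $\Lambda$ queries of tolerance at
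least $1/\Lambda$, there are
\begin{itemize}
\item an $\eta$-Massart distribution for a ReLU $f$ with $\err(f)\le2^{-(\log d)^{0.4}}$, and
\item valid answers to the queries,
\end{itemize}
such that with probability at least $2/3$ the output $h$ has $\err(h)\ge\eta-1/\Lambda$.
\end{theorem}

Let $n$ be a large integer, and put $N=2^{\lfloor n/3\rfloor}$ and $R=\lceil n^{2/3}\rceil$. Let $\cC$
be the set of multiples of $N$ within distance $RN$ of $n(N-1)/2$, so that $|\cC|\le2R+1$. For
$v\in\{0,\dots,N-1\}^{2n}$ and $S\subseteq[2n]$, write $\sigma_S(v)=\sum_{i\in S}v_i$.

For each $S$ of size $n$, we define a distribution $\D_S$ on pairs $(v,y)$. Let $i_0=\min S$.
\begin{enumerate}
\item Draw $v$ uniformly subject to $\sigma_S(v)\equiv0\pmod N$.
\item Independently, let $y=1$ with probability $\eta$, and $y=0$ otherwise.
\item If $y=0$ and $\sigma_S(v)\in\cC$, increase $v_{i_0}$ by one modulo $N$.
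\end{enumerate}
The learner's input $x$ is the vector of all monomials in $v$ of degree at most $4R+2$. Thus
$R\le\log d=O(n^{2/3}\log n)$ and $b=O(n^2)$.

\begin{claim}\label{claim:instance}
$\D_S$ is $\eta$-Massart for a ReLU $f$ with $\err(f)\le2\exp(-n^{1/3})$.
\end{claim}
\begin{proof}
The polynomial $1-\prod_{c\in\cC}(\sigma_S(v)-c)^2$ is a linear function of $x$. It equals $1$ if
$\sigma_S(v)\in\cC$, and it is at most $0$ otherwise. So its ReLU is $f=\Ind[\sigma_S(v)\in\cC]$.

The support has three kinds of points. Those with $\sigma_S(v)\in\cC$ always have label $1=f$. Those
with $\sigma_S(v)\equiv1\pmod N$ always have label $0=f$. The rest have $f=0$, and their label is $1$
with conditional probability $\eta$. This verifies the Massart condition.

In Step 1, any $n-1$ of the coordinates in $S$ are independent and uniform. The remaining coordinate is
within $N/2$ of $(N-1)/2$. By Hoeffding's inequality, points of the third kind have probability at most
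$2\exp(-2(R-1/2)^2/n)\le2\exp(-n^{1/3})$.
\end{proof}

Let $\D_0$ be the distribution in which $v$ is uniform and $y$ is an independent Bernoulli variable with
mean $\eta$. Write $1+\psi_S$ for the density of $\D_S$ with respect to $\D_0$. Norms and inner products
below are those of $L^2(\D_0)$.

\begin{lemma}\label{lem:corr}
We have $\|\psi_S\|^2\le N$, and $|\ip{\psi_S}{\psi_{S'}}|\le2/N$ for $S\ne S'$.
\end{lemma}
\begin{proof}
The density $1+\psi_S$ takes only the values $0$ and $N$, and it has mean $1$. This gives the first bound.

Let $\E_i$ denote averaging over $v_i$. We claim that $\|\E_i\psi_S\|^2\le2/N$ for every $i\in S$. The
function $1+\E_i\psi_S$ is the density of $(v_{-i},y)$, where $v_{-i}$ omits coordinate $i$. Before
Step 3, $v_{-i}$ is uniform and independent of $y$. Hence $\E_i\psi_S=0$ when $y=1$, and also when
$i=i_0$.

Suppose that $y=0$ and $i\ne i_0$, and put $\sigma'=\sigma_{S\setminus\{i\}}(v)$. Before Step 3 we have
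$\sigma_S(v)=N\lceil\sigma'/N\rceil$. So the shift is applied exactly when
$\chi(v_{-i})=\Ind[N\lceil\sigma'/N\rceil\in\cC]$ equals $1$. It follows that
\[
\E_i\psi_S=\chi(v_{-i}-e_{i_0})-\chi(v_{-i}),
\]
where $e_{i_0}$ is a unit vector and the subtraction is modulo $N$. The right side is zero unless
$v_{i_0}=0$ or $\sigma'\equiv1\pmod N$. These events have total probability at most $2/N$, which proves
the claim.

For $S\neq S'$, choose $i\in S\setminus S'$ and $i'\in S'\setminus S$. The function $\psi_{S'}$ does not
depend on $v_i$, and $\psi_S$ does not depend on $v_{i'}$. Therefore
$\ip{\psi_S}{\psi_{S'}}=\ip{\E_i\psi_S}{\E_{i'}\psi_{S'}}$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We use the standard correlation argument (cf.~\cite{BFJ94}). Let $\tau=2/\sqrt N$, and fix a query
$\phi$. Suppose that $K\ge1$ sets $S$ have
$|\E_{\D_S}[\phi]-\E_{\D_0}[\phi]|=|\ip{\phi}{\psi_S}|>\tau$. Sum these functions $\psi_S$ with the signs
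of the inner products. By Cauchy--Schwarz and Lemma~\ref{lem:corr},
\[
\tau^2K^2\le\Big\|\sum_S\pm\psi_S\Big\|^2\le NK+2K^2/N.
\]
Hence $K\le N^2/2$.

Since $(\log d)^{1.4}=o(n)$, we have $\Lambda+1\le N/2$ and $\tau\le1/\Lambda$ for large $n$. Fix the
algorithm's random bits, and answer each query by its expectation under $\D_0$. Let $h$ be the output,
and regard $\Ind[h(x)\ne y]$ as one more query. For all but at most $N^3/4$ of the
$\binom{2n}{n}\ge N^3$ sets $S$, each of these queries has the same expectation under $\D_S$ and $\D_0$
up to $\tau$.

Under $\D_0$, every hypothesis has error at least $\min\{\eta,1-\eta\}=\eta$. So for at least three
quarters of the sets $S$, the answers are valid for $\D_S$ and $h$ has error at least $\eta-\tau$ under
$\D_S$. Averaging over the random bits gives one $S$ for which this happens with probability at least
$2/3$. The bound on $\err(f)$ follows from Claim~\ref{claim:instance}, since
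$(\log d)^{0.4}=o(n^{1/3})$.
\end{proof}

\begin{remark}
In these instances $\pr[h(x)\neq f(x)]\ge\err(h)-\err(f)\ge\eta-o(1)$. So efficient SQ algorithms
cannot learn the target ReLU to arbitrary accuracy. The theorem concerns SQ algorithms only: these
particular instances have a modular linear structure that other algorithms can exploit.
\end{remark}

\section{Conclusions}\label{sec:conc}

Convex piecewise-linear functions with a constant number of pieces can be learned with Massart noise
under every input distribution, to error arbitrarily close to $\eta$. For $k\ge2$ and $\eta\le1/2$, no
efficient SQ algorithm does better by a constant.

Three questions remain. First, can error $\eta+\eps$ be reached for every fixed $k$ and $\eta<1/2$ in time
polynomial in $1/\eps$, or by a proper learner? Second, our analysis uses that correct labels are exact.
Is there a version that also tolerates small additive errors in all labels? Third, can
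Theorem~\ref{thm:lb} be extended to all efficient algorithms under a cryptographic assumption, as was
done for halfspaces in~\cite{DKMR22}?

\appendix

\section{Cutting Planes with Quadratic Cuts}\label{app:cutting}

We prove Lemma~\ref{lem:cutting}, using the following guarantee from~\cite{LLL82}. Given a rational basis
of a full-rank lattice in $\R^{m+1}$ with determinant $\Delta$, one can find in polynomial time a nonzero
lattice vector of norm at most $2^{m/4}\Delta^{1/(m+1)}$.

\paragraph{Phases.}
At the start of a phase we know an affine subspace $\mathcal A\ni p$ of dimension $m$. Initially
$\mathcal A=\R^D$. Gaussian elimination gives a set $J$ of $m$ coordinates and a parametrization
$\mathcal A=\{o+Gz:z\in\R^m\}$ in which $z$ is the vector of coordinates in $J$. If $\mathcal A$ is a
linear subspace, then $o=0$.

During the phase we maintain $c'\in\Q^m$ and an invertible $L'\in\Q^{m\times m}$ such that
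\[
p_J=c'+L'u\qquad\text{with}\qquad\|u\|\le1.
\]
We start from $c'=0$ and $L'=QI$, and always query the frame $(o+Gc',GL')$. If $m=0$, no cut exists and
the oracle must stop. Otherwise, suppose that it returns a cut of strength $\gamma$. Put
$s=\gamma/(18D)$ and $\lambda=1+9s^2$. Note that $m\ln\lambda\le9Ds^2=s\gamma/2$.

\paragraph{Quadratic cuts.}
Given $M$, replace $L'$ by $\lambda L'(I-sM)$ and keep $c'$. The new value of $u$ is
$(I-sM)^{-1}u/\lambda$. Every eigenvalue $\mu$ of $sM$ has $|\mu|\le1/9$, and therefore
$(1-\mu)^{-2}\le1+2\mu+4\mu^2$. Hence
\[
\|(I-sM)^{-1}u\|^2\le1+2s\,u^\top Mu+4s^2\|M\|^2\le1+18s^2\le\lambda^2,
\]
so the invariant is preserved. The change in $\ln|\det L'|$ is at most
$m\ln\lambda-s\tr M\le-s\gamma/2$.

\paragraph{Linear cuts.}
Given $g$, put $K=(I+sgg^\top)^{-1}$, and replace $(c',L')$ by $(c'-sL'Kg,\ \lambda L'K)$. Let
$\zeta=\ip{g}{u}\in[-1,s]$. The new value of $u$ is $(u+s(1+\zeta)g)/\lambda$. Since
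$\zeta(1+\zeta)\le2s$ on $[-1,s]$,
\[
\|u+s(1+\zeta)g\|^2\le1+2s\zeta(1+\zeta)+s^2(1+\zeta)^2\le1+8s^2\le\lambda^2,
\]
so the invariant is again preserved. The change in $\ln|\det L'|$ is at most
$s\gamma/2-\ln(1+s\gamma)\le-s\gamma/4$.

\paragraph{Ending a phase.}
Each cut lowers $\ln|\det L'|$ by at least $\gamma_0^2/(72D)$, and initially $|\det L'|=Q^m$. After
$O(D^2(D+\log Q)/\gamma_0^2)$ cuts we therefore have
\[
2^{m/4}\,|\det L'|^{1/(m+1)}<\frac1{2Q}.
\]
The lattice $\{(L'^\top a,\ \ip{a}{c'}-a_0):a\in\Z^m,\ a_0\in\Z\}$ has determinant $|\det L'|$. So we
can find integers $(a,a_0)\neq0$ whose lattice vector has norm less than $1/(2Q)$. Then
\[
|\ip{a}{p_J}-a_0|\le\|L'^\top a\|+|\ip{a}{c'}-a_0|<1/Q.
\]
The left side is a rational number with denominator at most $Q$, so it is zero. Moreover $a\ne0$, since
otherwise $a_0=0$ as well. Adding the equation $\ip{a}{p_J}=a_0$ lowers the dimension of $\mathcal A$ by
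one, and the next phase begins. If all cuts are quadratic, then $c'=0$, so $|a_0|<1$ and $a_0=0$. In that
case $\mathcal A$ stays linear and every frame has $c=0$.

\paragraph{Complexity.}
There are at most $D$ phases with $m\ge1$, which gives the bound on the number of queries. Within a phase,
$(c',L')$ is a composition of polynomially many affine maps, each of bit size $\poly(D,B,\log Q)$. So
$(c',L')$ and $(a,a_0)$ have polynomial bit size. This bound does not compound across phases, because
$(c',L')$ is reset each time and every new equation is written in the original coordinates. Hence $o$, $G$
and all queried frames have polynomial bit size too. This completes the proof of
Lemma~\ref{lem:cutting}.\qed

\end{document}
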